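# A Statistical–Computational Gap for Dynamic Watermarking of Finite Markov Decision Problems under Two-Step Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Song and Gupta proposed a dynamic watermark for finite Markov decision processes, with a detector that counts transitions. Their attacker draws each reading from an unknown stationary kernel of the last two true states. We show that an attack of this kind can be plainly exposed by the watermark and still be out of reach of detectors with limited resources.

We construct plants with $n$ states and two actions on which a watermark of strength $\beta$ exposes every harmful attack in the class. For a mean time $F$ between false alarms, an exhaustive-search detector has mean delay $O(n(n+\log F+1/\delta)/\beta)$ against any attack that adds cost $\delta$ per operating cycle. On the same plants, every controller and detector that together hold at most a small constant times $n^2$ bits have delay at least $\min\{F/10,2^{\Omega(n)}\}-O(n)$ against some attack that inverts all cost-relevant readings. The order $n^2$ is sharp for $F=2^n$. If learning parity with noise is hard for polynomial-size circuits, then no scheme with polynomial work per step has delay polynomial in $n$ and $\log F$.

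Under stationary watermarks, these attacks also preserve all transition frequencies of order up to $n/32-2$. Conversely, for irreducible plants and fully randomized stationary watermarks, order $n+1$ reveals every two-step attack that changes the stationary law of the observations. Order two does so when the transition kernel has rank $n$.

## I. Introduction

A vehicle, a power plant or a sensor network acts on the readings it receives. An adversary who rewrites those readings can make a correct controller take harmful actions. Dynamic watermarking defends the feedback channel by randomizing the actions and checking that the readings respond as the model predicts. Its price is normally counted in control performance. There is a second price, because the check must run online, often on an embedded processor. For the linear Gaussian plants of [2] this price is negligible: a few running covariance tests restrict any undetected attacker to zero distortion power.

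Tang, Song and Gupta [1] carried dynamic watermarking over to finite Markov decision processes (MDPs). Their attacker remembers two true states, and their detector is a CUSUM test on transition counts. With threshold $c$, their bound on the mean delay is roughly $c/I(Q,R)$. Here $I(Q,R)$ is the divergence between the one-step transition frequencies $Q$ of the readings and the nominal kernel $R$. As they observe, the readings need not be Markov under attack, so $I(Q,R)$ may miss part of the evidence. The natural improvement would be a practical detector that catches, with comparable delay, whatever an ideal detector catches. We study how far such an improvement can go.

### A. Related Work

Watermarking against replay was introduced in [3], and its trade-off between delay and control cost in linear systems is studied in [4]. For MDPs, [5], [6] give information-theoretic limits on attacks through the control channel. The work [7] treats a man in the middle who must learn the plant. The limits in these papers are statistical and do not concern the resources of the detector. The efficient test of [8] for hidden Markov models assumes that the change alters the law of two consecutive observations. Its authors note that longer windows relax this assumption at a higher computational cost.

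The closest lower bounds are for learning and predicting hidden Markov models. Noisy parities were embedded in such models in [9], [10], and [11], [12] derive computational lower bounds for prediction. Window-length bounds also appear in [11]. We take the idea of embedding a noisy parity from this line of work.

The classical embedding does not settle our question, for two reasons. First, its hidden chain is built from the secret and accumulates the parity. In [1] the hidden chain is a known plant, and the attacker keeps no state of its own. Second, a hard instance says little about security if the same plant admits a harmful attack in the class that nobody can detect. A gap needs a detection guarantee against the entire class as well.

We use several other known ideas. The telescoping representation of parity is familiar from local cryptography [13]. Lemma 2 is in the spirit of common information [14], [15]. The memory bound rests on Raz's theorem and on the extractor argument in his application to encryption [16]. The choice of the change time follows Lai [17]. Theorem 6 refines the classical dimension argument for equivalence of probabilistic automata [18].

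### B. Contribution of the Paper

We construct a plant with $n=32L-3$ states, for each $L\ge 6$, that satisfies the assumptions of [1]. Its nonzero transition probabilities are all at least $1/4$. On this plant we prove three results.

1. The watermark of [1] exposes every harmful two-step attack, with polynomial delay, to an exhaustive-search detector (Theorem 3).
2. A family of simple two-step attacks forces exponential delay, or delay comparable to the false-alarm time, on every scheme with at most $L^2/25$ bits of memory. A corresponding bound for computation holds in terms of the hardness of learning parity with noise (LPN). Both bounds allow adaptive watermarks (Theorem 4).
3. These attacks have $I(Q,R)=0$. Under stationary watermarks they defeat the CUSUM test of [1] and its extensions to order proportional to $n$, with no hardness assumption (Theorem 5).

Theorem 6 shows what counting can achieve on a general irreducible plant with a fully randomized stationary watermark. To our knowledge, Theorems 3 and 4 give the first separation between statistical and efficient detection for watermarked finite MDPs.

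### C. Outline

Section II recalls the model. Section III constructs the plant and the attacks. Section IV gives the delay bounds, and Section V treats counting detectors. Section VI concludes. The longer proofs are in the appendices.

### D. Notations

We write $[L]=\{1,\dots,L\}$ and $\mathcal U=\{0,1\}^2$. Sums of bits and inner products $\langle s,q\rangle$ are taken modulo 2. The all-ones column vector is $\mathbf 1$, and $D(\cdot\|\cdot)$ is relative entropy. Logarithms are natural. The constants $C$, $C_0$, $C_1$ and those implied by $O(\cdot)$ are absolute.

## II. Problem Formulation

The plant has $n$ states, $m$ actions, a known kernel $R(x'|x,a)$ and a step cost $h(x,a)$. At time $t$ the state is $X_t$, the controller receives a report $Y_t$, and it applies an action $A_t$. Without an attack, $Y_t=X_t$. The watermarked policy of [1] is
$$\tilde\gamma=(1-\beta)\gamma^*+\beta\nu, \tag{1}$$
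where $\gamma^*$ is an optimal stationary policy. Whenever we use (1), $\nu$ is uniform and $0<\beta\le1$.

### A. The Attack Model

**Assumption 1 (two-step attack [1]).** After a time $\tau$, each report is drawn with fresh randomness from a fixed kernel,
$$Y_t\sim\phi(\cdot\,|\,X_{t-1},X_t),\qquad t>\tau .$$
The controller does not know $\phi$ or $\tau$.

The attacker may choose when to begin, so $\tau$ can be any finite stopping time of the state process.

### B. Detection Schemes and Performance Criteria

A *scheme* is a controller together with a detector. At each time it reads $Y_t$ and a fresh random input, updates an internal state, outputs $A_t$, and may raise an alarm. The update rule may depend on $t$ and on the plant. Let $T\ge1$ be the alarm time. The mean time between false alarms and the mean delay are
$$\mathrm{MTBFA}=\mathbb E_\infty[T],\qquad \mathrm{MD}(\phi)=\sup_\tau \mathbb E_{\tau,\phi}[T-\tau\mid T>\tau],$$
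where the subscript $\infty$ means that there is no attack.

The *memory* of a scheme is the number of bits it carries from one step to the next. It has *work* at most $\Gamma$ if every update is computed by a Boolean circuit of size at most $\Gamma$. Circuit size includes the inputs.

An *LPN sample* with secret $s\in\{0,1\}^L$ is a pair $(q,\langle s,q\rangle+e)$. Here $q$ is uniform and $e$ is an independent Bernoulli$(1/10)$ bit. A distinguisher receives either independent LPN samples with a common uniform secret, or independent uniform pairs. Its *advantage* is the difference between its acceptance probabilities in the two cases. Let $\mathrm{LPN}(L)$ be the least size of a circuit with advantage greater than $1/4$.

The algorithm of [19] gives $\mathrm{LPN}(L)\le 2^{O(L/\log L)}$. The standard *LPN assumption* implies that $\mathrm{LPN}(L)$ is not polynomially bounded.

## III. A Two-Lane Plant

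### A. System Model

The plant $\mathcal M_L$ has actions $\{0,1\}$ and starts in a state called $\mathsf{rest}$. It then runs in *rounds*, each with the following steps.

1. The plant moves to $\mathsf{coin}_\sigma$, where $\sigma$ is a fair bit.
2. Under action $a$ it moves to $\mathsf{gate}_b$, where $b=\sigma+a$. We call $b$ the *lane*. No other transition depends on the action.
3. In *phases* $j=1,\dots,L$ it visits $(b,j,u_{j-1},u_j)$. Here $u_0=(0,0)$, and the *symbols* $u_1,\dots,u_L$ are independent and uniform on $\mathcal U$.
4. In phases $L+1$ and $L+2$ it visits $(b,L+1,u_L,z)$ and $(b,L+2,z')$. In lane 0, $z=z'=0$. In lane 1, $z$ is a fresh fair bit and $z'\ne z$ with probability $3/8$. We denote this law of $(z,z')$ by $\mu$.
5. It returns to $\mathsf{rest}$, either directly or through a state $\mathsf{wait}$, with probability $1/2$ each.

Phases $1,\dots,L+2$ form a *passage*, and $(u_1,\dots,u_L,z,z')$ is its *payload*. Let $P$ be the law of a lane-1 payload.

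There are $n=32L-3$ reachable states. Put $\ell=L+6$. Whatever the actions, a round lasts $\ell-1$ or $\ell$ steps with equal probability. These lengths are coprime, so at some fixed time the plant is at $\mathsf{rest}$ with probability bounded below over all starting states. Hence the Doeblin condition of [1] holds for every stationary policy.

The cost is $h(\mathsf{coin}_\sigma,a)=1$ if $a\neq\sigma$, and zero in all other cases. The optimal policy copies the coin. Under (1), the expected cost per round is $\beta/2$. An attack misreports the coin with probability
$$\delta(\phi)=1-\tfrac12\sum_{\sigma}\phi(\mathsf{coin}_\sigma\,|\,\mathsf{rest},\mathsf{coin}_\sigma).$$
It raises the expected cost per round by at most $\delta(\phi)$. Thus every harmful attack has $\delta(\phi)>0$.

### B. Parity Attacks

Fix $s\in\{0,1\}^L$ and write $u_j=(p_j,q_j)$. Set $\hat u_0=(0,0)$ and
$$\hat u_j=(v_j,q_j),\qquad v_j=p_{j-1}+p_j+s_jq_j,\qquad j\in[L]. \tag{2}$$
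The attack $\phi_s$ reports $\mathsf{rest}$, $\mathsf{wait}$ and the phase truthfully. It flips the coin and the lane, and it replaces each $u_j$ by $\hat u_j$. In true lane 1 it reports $z=z'=0$. In true lane 0 it reports
$$z=p_L+e,\qquad z'=p_L+e',$$
where $e,e'$ are fresh Bernoulli$(1/4)$ bits.

This attack satisfies Assumption 1. The report in phase $j\le L$ needs at most $u_{j-2},u_{j-1},u_j$, which the last two states contain. The last two reports of the passage need only $(u_{L-1},u_L)$ and $u_L$ respectively, which the preceding state contains. We have $\delta(\phi_s)=1$, and under (1) the cost per round becomes $1-\beta/2$.

Summing (2) gives $p_L=\sum_jv_j+\langle s,q\rangle$. Accordingly, let $P_s$ be the law of a payload with uniform symbols $(v_j,q_j)$ and
$$z=\sum_jv_j+\langle s,q\rangle+e,\qquad z'=\sum_jv_j+\langle s,q\rangle+e'. \tag{3}$$

**Lemma 1.** *Let $\phi_s$ begin at a visit to $\mathsf{rest}$.*

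*(i) For every controller, the reports and actions are generated as in the attack-free plant, except that lane-1 payloads are independent samples from $P_s$ instead of $P$.*

*(ii) The laws $P_s$ and $P$ agree after deleting any one bit $v_j$. They also agree after deleting both $z$ and $z'$.*

*(iii) One randomized map, not depending on $s$, sends an LPN sample with secret $s$ to $P_s$ and a uniform pair to $P$.*

**Proof.** (i) The reported coin $\sigma+1$ is fair. The reported lane $b+1=(\sigma+1)+a$ is the one the controller expects. The map (2) is a bijection of $\mathcal U^L$, so the reported symbols are uniform. A reported lane-0 payload therefore has its nominal law, and a reported lane-1 payload has law $P_s$. Each round uses fresh randomness, and only the action at the coin has any effect.

(ii) The bit $d=z+z'=e+e'$ is Bernoulli$(3/8)$ and independent of the symbols. If $v_j$ is deleted, (3) makes $z$ a fair bit independent of $d$ and of the remaining symbol bits. The second claim says only that the symbols are uniform.

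(iii) Given $d=0$, the bit $e$ is Bernoulli$(1/10)$. Given $d=1$, it is fair. On input $(q,y)$, draw $v$ uniformly and $d$ from Bernoulli$(3/8)$. Set $z=y+\sum_jv_j$ if $d=0$, and let $z$ be a fresh fair bit otherwise. Finally set $z'=z+d$. ∎

Without a watermark, lane 1 is never reported, and $\phi_s$ is perfectly undetectable. The watermark forces the attacker to produce lane-1 payloads while the plant is in lane 0.

## IV. Change Detection on the Two-Lane Plant

### A. Performance Bound without Resource Limits

No two-step attacker can imitate lane 1 from lane 0. Each reported symbol must appear twice, and the attacker cannot remember its own random choices. It must therefore compute the symbols from $u=(u_1,\dots,u_L)$, and making them uniform uses up all the randomness in $u$. No hidden randomness remains with which to correlate $z$ and $z'$. We now turn this observation into a test.

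Call $g:\mathcal U^L\to\mathcal U^L$ *local* if $g(u)_j$ depends only on the symbols $u_i$ with $j-2\le i\le j+1$. Let $\theta$ assign a subset of $\{0,1\}^2$ to each value of $(u_{L-1},u_L)$. Define the set of payloads
$$E_{g,\theta}=\{(g(u),z,z'):\ u\in\mathcal U^L,\ (z,z')\in\theta(u_{L-1},u_L)\}.$$
The family $\mathcal E$ of these sets has at most $2^{512L+64}$ members.

For an attack $\phi$, let $W=(W_1,\dots,W_{L+2})$ be the reports during a true lane-0 passage. Its law depends only on $\phi$. Call $W$ *valid* if it is a possible lane-1 passage.

**Lemma 2.** *If a two-step attack has $\mathbb P(W\text{ is valid})\ge 39/40$, then some $E\in\mathcal E$ satisfies*
$$\mathbb P(W\text{ is valid and its payload is in }E)\ge P(E)+1/20 .$$

**Proof.** See Appendix A. ∎

Given $F\ge2$, put $N=\lceil 800\log(|\mathcal E|F)\rceil$. The *exhaustive detector* applies two rules.

- **Rule 1.** Raise an alarm if $R(Y_t|Y_{t-1},A_{t-1})=0$.
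- **Rule 2.** Collect the reported lane-1 payloads in consecutive batches of $N$. When a batch is complete, raise an alarm if some $E\in\mathcal E$ contains at least a fraction $P(E)+1/40$ of it.

**Theorem 3.** *On $\mathcal M_L$ with the watermark (1), the exhaustive detector has $\mathrm{MTBFA}\ge F$ and uses $O(L(L+\log F))$ bits of memory. For every two-step attack with $\delta(\phi)>0$,*
$$\mathrm{MD}(\phi)\le \frac{CL}{\beta}\left(L+\log F+\frac1{\delta(\phi)}\right).$$

**Proof.** See Appendix B. ∎

### B. Lower Bounds on the Delay

The exhaustive detector stores quadratically many bits and searches exponentially many sets. The next theorem shows what happens when either resource is restricted.

**Theorem 4.** *There are absolute constants $\kappa>0$ and $C$ such that, for all sufficiently large $L$, a scheme on $\mathcal M_L$ satisfies*
$$\max_s\mathrm{MD}(\phi_s)\ \ge\ \min\left\{\frac{\mathrm{MTBFA}}{10},\ \Lambda\right\}-\ell$$
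*in each of the following cases:*

*(i) it uses the watermark (1) with any detector, and $\Lambda=L^2/(10\beta)$;*

*(ii) it has memory at most $L^2/25$, and $\Lambda=2^{\kappa L}$;*

*(iii) it has work at most $\Gamma$, and $\Lambda=\mathrm{LPN}(L)/(C\Gamma)$.*

*In (ii) and (iii) the watermark may be adaptive and may have any control loss.*

**Proof.** See Appendix C. ∎

To compare the two theorems, fix $\beta$, require $\mathrm{MTBFA}\ge2^n$, and consider all two-step attacks with $\delta(\phi)\ge1/n$. The best worst-case delay under (1) is $\Theta(n^2/\beta)$, and $O(n^2)$ bits attain it. When the memory falls below a small constant times $n^2$, the delay jumps to $2^{\Omega(n)}$.

The same choice $F=2^n$ in (iii) gives the consequence for computation. Under the LPN assumption, no family of schemes has both work and worst-case delay polynomial in $n$ and $\log F$.

## V. Detection by Transition Counts

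The direct way to strengthen the detector of [1] is to count longer windows. The *context* of order $w$ at time $t$ is $(Y_{t-w+1},A_{t-w+1},\dots,Y_t,A_t)$. For a context $\xi$, let $R_\xi$ be the nominal law of the next report. Let $N_\xi^{k:t}$ count the occurrences of $\xi$ at times $k,\dots,t-1$, and let $\hat Q_\xi^{k:t}$ be the empirical law of the reports that follow them. For a minimum sample size $M\ge1$, define
$$S_{k:t}=\sum_\xi N_\xi^{k:t}\,D(\hat Q^{k:t}_\xi\|R_\xi),\qquad T_w(c)=\inf\Big\{t:\max_{w-1\le k\le t-M}S_{k:t}>c\Big\}.$$
In a stationary regime of the attacked system, put
$$I_w=\sum_\xi\mathbb P(\xi)\,D\big(\mathbb P(Y_{t+1}\in\cdot\mid\xi)\,\|\,R_\xi\big).$$
Then $T_1(c)$ is the rule of [1], and $I_1=I(Q,R)$.

**Theorem 5.** *On $\mathcal M_L$, fix any stationary Markov policy and any $s$. Under $\phi_s$ we have $I_w=0$ for all $w\le L-2$. Moreover, if $J\ge2$ is an integer with $J(w+2)\le L$, then for all $c>0$ and $M\ge1$,*
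$$\mathbb E_{0,\phi_s}[T_w(c)]\ \ge\ \frac1{3J}\,\mathbb E_\infty\big[T_w\big((1-1/J)c\big)\big]-\ell .$$

**Proof.** See Appendix D. ∎

The delay bound of [1] is therefore infinite for these attacks, and the detector itself fails. Up to a factor $3J$, it takes as long to find the attack as to raise a false alarm at the threshold $(1-1/J)c$.

The linear order in Theorem 5 cannot be exceeded. Regard $R$ as an $n\times nm$ matrix with rows indexed by $x$ and columns by $(a,x')$, and let $r$ be its rank.

**Theorem 6.** *Consider any finite plant and a stationary Markov policy $\gamma$ with all action probabilities at least $\gamma_{\min}>0$, under which the plant is irreducible. Let the system be stationary under a two-step attack.*

*(i) If $I_{n-r+2}=0$, then the reports and actions have exactly the nominal stationary law.*

*(ii) Suppose that $\|xR\|_1\ge\varsigma\|x\|_1$ for all row vectors $x$, with $\varsigma>0$, and that $\pi_{\min}=\min_y\mathbb P(Y_0=y)>0$. Let $d_t$ be the total variation distance between the attacked and nominal laws of $(Y_0,A_0,\dots,Y_t)$, both started from the same law of $Y_0$. Then, for $t\ge1$,*
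$$d_t\le\frac{2n^2m\,t}{\varsigma\,\pi_{\min}\gamma_{\min}^2}\;d_2 .$$

**Proof.** See Appendix E. ∎

Under these conditions, the order needed to reveal every statistically visible two-step attack is $\Theta(n)$ in the worst case, and at most two when $r=n$. Part (ii) makes the latter statement quantitative. On a well-conditioned plant, an attack that some test can see in polynomially many steps already shifts the second-order frequencies by an inverse polynomial amount, provided $\pi_{\min}$ and $\gamma_{\min}$ are at least inverse polynomial.

## VI. Conclusion

The detector of [1] can be strengthened by longer counts, and one more step suffices on full-rank plants under the conditions of Theorem 6. On general plants, no change of detector or watermark comes within a polynomial of the ideal delay with subquadratic memory. Under the LPN assumption, none does so with polynomial work per step.

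Our plants are worst-case constructions, and Theorem 3 relies on Assumption 1. An attacker who also remembers its own last report can draw $(z,z')$ from $\mu$ and is undetectable on $\mathcal M_L$. Whether a similar gap occurs on plants where attackers with unlimited memory can be detected quickly remains open.

## Appendix A: Proof of Lemma 2

In lane 0 the true passage is determined by $u$. We may write each $W_j$ as a function of $u$ and a seed, with the seeds independent of each other and of $u$. This function involves only the symbols with indices from $j-2$ to $\min\{j,L\}$.

Symbol $j$ of a valid passage appears in both $W_j$ and $W_{j+1}$. Read a string $\hat u^{\rm odd}\in\mathcal U^L$ from the odd-numbered reports and a string $\hat u^{\rm even}$ from the even-numbered ones. Read $\hat z$ from $W_{L+1}$ and $\hat z'$ from $W_{L+2}$. Use fixed default values for reports of the wrong form.

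The two strings agree with probability at least $39/40$, and they use disjoint sets of seeds. By averaging, some fixed value of the odd seeds turns $\hat u^{\rm odd}$ into a local map $g$ with $\mathbb P(\hat u^{\rm even}=g(u))\ge39/40$. Hence
$$\mathbb P\big(W\text{ is valid and its symbols are }g(u)\big)\ge 19/20. \tag{4}$$

Given $u$, the bits $\hat z,\hat z'$ are independent. Their joint law $\mu_u$ depends only on $(u_{L-1},u_L)$. Let $\alpha,\alpha'$ be the conditional means of $(-1)^{\hat z}$ and $(-1)^{\hat z'}$. Under $\mu$ both means vanish, and the product has mean $1/4$. Therefore
$$\|\mu_u-\mu\|_1\ge\max\{|\alpha|,|\alpha'|,|\alpha\alpha'-1/4|\}\ge1/5 .$$
So we can choose $\theta=\theta(u_{L-1},u_L)$ with $\mu_u(\theta)\ge\mu(\theta)+1/10$.

Let $\bar\mu$ be the average of $\mu(\theta)$ over $u$. A union bound over $u$ gives $P(E_{g,\theta})\le\bar\mu$. On the other hand, $(\hat z,\hat z')\in\theta$ with probability at least $\bar\mu+1/10$. Intersecting this event with the event in (4) proves the lemma. ∎

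## Appendix B: Proof of Theorem 3

*False alarms and memory.* Without an attack, Rule 1 never fires, and the payloads are independent with law $P$. By Hoeffding's inequality, a batch triggers Rule 2 with probability at most $|\mathcal E|e^{-N/800}\le1/F$. Hence $\mathrm{MTBFA}\ge F$. A batch occupies $N(2L+2)$ bits. Enumerating the sets $E$, testing membership and computing $P(E)$ take $O(L+\log N)$ further bits.

*Challenges.* Condition on any history up to $\tau$ with $T>\tau$. A *challenge* is a time $t$ with $\tau<t<T$ at which $Y_t$ is a coin state. It is *honest* if $X_t=Y_t$, *flipped* if $X_t$ is the other coin state, and *misplaced* otherwise. Before the alarm the reports form a possible path, so consecutive challenges are $\ell-1$ or $\ell$ steps apart. If there are $H$ challenges, then
$$T-\tau\le\ell(H+1). \tag{5}$$

At a challenge, let $B=1$ if the action differs from the reported coin, and $B=0$ otherwise. This bit is Bernoulli$(\beta/2)$ and independent of everything before it. The challenge *fails* unless the next reports are $\mathsf{gate}_B$ and a possible lane-$B$ passage. A failed challenge is the last one, by Rule 1. This gives the following fact.

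(∗) If every challenge of certain types fails with conditional probability at least $\epsilon$, then the expected number of such challenges is at most $1/\epsilon$.

At a misplaced challenge the action does not affect the plant, so the next report is independent of $B$. The challenge then fails with probability at least $\min\{\beta/2,1-\beta/2\}=\beta/2$.

At a flipped challenge with $B=1$, the plant enters lane 0. The reports during its passage are a fresh copy of $W$, which we call a *draw*. The challenge fails if the draw is not valid.

*Case 1: $\mathbb P(W\text{ is valid})\ge39/40$.* At an honest challenge, $B=0$ with probability at least $1/2$. The plant then enters lane 0, and a valid $W$ makes the challenge fail. Thus every challenge that is not flipped fails with probability at least $\beta/4$. By (∗), there are at most $4/\beta$ of them in expectation. Each supplies a lane-1 payload only if $B=1$, so together they supply at most 2 payloads in expectation. Call these payloads *spoiled*.

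Say that a batch starts when its predecessor is completed without an alarm. Let $Z$ be the number of batches that start after $\tau$, and take $E$ from Lemma 2. Such a batch can pass Rule 2 in only two ways. Either it contains a spoiled payload, or fewer than $N(P(E)+1/40)$ of the next $N$ draws are valid with payload in $E$. Here we extend the sequence of draws by independent copies if it ends. Given the past, the second event has probability at most $e^{-N/800}\le1/2$. For every integer $k$ it follows that
$$\mathbb E[\min\{Z,k\}]\le1+2+\tfrac12\,\mathbb E[\min\{Z,k\}],$$
so $\mathbb E Z\le6$.

Counting the batch in progress at $\tau$, there are at most $N(Z+1)$ draws. Each flipped challenge yields a draw with probability $\beta/2$. Hence $\mathbb E H\le(4+14N)/\beta$, and (5) gives the claimed bound.

*Case 2: $\mathbb P(W\text{ is valid})<39/40$.* A flipped challenge now fails with probability at least $\beta/80$. By (∗), the number $H'$ of flipped or misplaced challenges satisfies $\mathbb EH'\le80/\beta$.

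Let $V$ count the times $t\in(\tau,T]$ at which $X_t$ is a coin state. Let $V'$ count those at which also $Y_t\ne X_t$. Whether $t$ is counted by $V$ is determined at time $t-1$, so $\mathbb EV'=\delta(\phi)\,\mathbb EV$.

Consider a time $t$ counted by $V'$ with $\tau+\ell<t<T-\ell$. This restriction excludes at most four times. If $Y_t$ is a coin state, then $t$ is a flipped challenge. Otherwise $t$ lies strictly between two consecutive challenges. One of these is misplaced, because true coin times are at least $\ell-1$ apart. Each challenge is at distance less than $\ell$ from at most three true coin times, so $V'\le3H'+4$. Therefore
$$\mathbb EV\le(240/\beta+4)/\delta(\phi).$$
The bound follows from $T-\tau\le\ell(V+1)$. ∎

## Appendix C: Proof of Theorem 4

*Choice of the change time.* Let $\tau_i$ be the end of round $i$, with $\tau_0=0$, and let $K=\min\{i:T\le\tau_i\}$. Then $T\le\ell K$. Fix an integer $t\ge1$ with $t\ell<\mathrm{MTBFA}/4$. There is an $i$ with $\mathbb P_\infty(K>i)>0$ and
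$$\mathbb P_\infty(K\le i+t\mid K>i)\le1/4. \tag{6}$$
Otherwise $\mathbb P_\infty(K>kt)\le(3/4)^k$ for all $k$, which gives $\mathrm{MTBFA}\le4t\ell$. Let the attack begin at $\tau=\tau_i$. Given $T>\tau$, the joint law of $\tau$ and the internal state of the scheme does not depend on $s$.

*The distinguisher.* Given $t$ pairs $(q,y)$, draw $\tau$ and the internal state from this law. Run the scheme for $t$ rounds against a simulated attack-free plant, with one change. If the $k$th round enters lane 1, build its payload from the $k$th pair by Lemma 1(iii). Accept if the scheme raises an alarm.

On uniform pairs this accepts with probability at most $1/4$, by (6). On LPN samples with secret $s$ it reproduces the attack $\phi_s$ exactly, by Lemma 1. Suppose its advantage is at most $1/4$. Then for some $s$ the attack survives $t$ rounds with probability at least $1/2$, so
$$\mathrm{MD}(\phi_s)\ge t(\ell-1)/2\ge\tfrac25\,t\ell .$$

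It now suffices to show that the advantage is at most $1/4$ whenever $t\ell<5\Lambda/2$. Indeed, we then take the largest $t$ with $t\ell<\frac52\min\{\mathrm{MTBFA}/10,\Lambda\}$. If no such $t\ge1$ exists, the theorem is trivial.

*(i)* For $L\ge30$, the condition on $t$ implies $t\le(L-5)/(4\beta)$. Under (1), each round enters lane 1 with probability $\beta/2$, independently of the input pairs. By Markov's inequality, more than $L-5$ pairs are used with probability at most $1/8$. At most $L-5$ uniform vectors in $\{0,1\}^L$ are linearly dependent with probability less than $1/32$. When they are linearly independent and $s$ is uniform, their labels are uniform. The advantage is thus at most $1/8+1/32$.

In the other two cases we fix all the random choices of the distinguisher. This loses nothing, since its advantage is an average over these choices.

*(ii)* We use the following result [16, Theorems 1 and 2].

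> For every $c_1<1/20$ there are $\kappa_1>0$ and $C_1$ with this property. Let $s$ be uniform in $\{0,1\}^L$. A branching program of length at most $2^{\kappa_1L}$ and width at most $2^{c_1L^2}$, which reads independent samples $(q,\langle s,q\rangle)$ with uniform $q$ one at a time, outputs $s$ with probability at most $C_12^{-\kappa_1L}$.

Take $c_1=1/22$ and $\kappa=\kappa_1/3$. Then $t\le2^{\kappa L}$. Let the distinguisher read noiseless samples and add the noise itself, as part of its random choices. Uniform pairs remain uniform under this operation. Between rounds it retains only the state of the scheme and an alarm flag. It is therefore a branching program of width at most $2^{L^2/25+1}\le2^{c_1L^2}$ for large $L$.

Let $\psi_k$ be the posterior law of $s$ given the node reached after $k\le t$ samples. Labelling each node by its most likely secret gives $\mathbb E\max_s\psi_k(s)\le C_12^{-\kappa_1L}$. Consider the node together with the next sample, and the node together with a uniform pair. By Cauchy–Schwarz and Parseval, their total variation distance is
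$$\frac12\,\mathbb E\Big|\sum_s\psi_k(s)(-1)^{\langle s,q\rangle}\Big|\le\frac12\Big(\mathbb E\sum_s\psi_k(s)^2\Big)^{1/2}\le\sqrt{C_1}\,2^{-\kappa_1L/2}.$$
Replace the samples by uniform pairs one at a time, starting from the last. The advantage is at most $t\sqrt{C_1}\,2^{-\kappa_1L/2}$, which is below $1/4$ for large $L$.

*(iii)* Once the random choices are fixed, all times and phases are fixed. Each simulated report depends only on the lane bit and at most two input bits, so each of its bits takes $O(1)$ gates. The distinguisher is thus a circuit of size at most $C_0t\ell\Gamma$. With $C=5C_0/2$, this size is less than $\mathrm{LPN}(L)$. Its advantage is then at most $1/4$ by definition. ∎

## Appendix D: Proof of Theorem 5

Let the attack begin at $\tau=0$. The bit $v_1$ appears only in phases 1 and 2, and $z,z'$ appear only in phases $L+1$ and $L+2$. A window of $L-1$ consecutive reports cannot meet both groups of phases in the same passage. Under a Markov policy the coins, lanes and round lengths do not depend on earlier payloads, and each action is drawn from the current report. By Lemma 1(i) and (ii), every such window, with its actions, has the nominal law. Passing to the stationary limit gives $I_w=0$ for $w\le L-2$.

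For the delay bound, put $j_i=i(w+2)$ for $i\in[J]$, and let $c'=(1-1/J)c$. Form the *$i$th masked process* by deleting from every passage the bit $v_{j_i}$ and the actions in phases $j_i$ and $j_i+1$. By the same reasoning, this entire process has the same law with and without the attack.

Let $\mathcal K_i$ be the set of possible contexts containing a report in phase $j_i-1$, $j_i$ or $j_i+1$. Times within a context differ by at most $w-1$, so the sets $\mathcal K_i$ are disjoint. Let $S^i_{k:t}$ be $S_{k:t}$ with the terms in $\mathcal K_i$ removed. Neither a remaining context nor the report following it involves phase $j_i$ or $j_i+1$. Hence $S^i$ is a function of the $i$th masked process. All terms are nonnegative, so
$$S^i_{k:t}\le S_{k:t},\qquad \max_iS^i_{k:t}\ge(1-1/J)\,S_{k:t}.$$

Let $K$ and $K'$ be the rounds in which $T_w(c)$ and $T_w(c')$ stop. If $K\le t$, then some $S^i$ exceeds $c'$ on an admissible interval within the first $t$ rounds. For each $i$, this event has the same probability without the attack, and it implies $K'\le t$. Therefore
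$$\mathbb P_{0,\phi_s}(K\le t)\le J\,\mathbb P_\infty(K'\le t). \tag{7}$$

Without the attack, successive blocks of $t$ rounds are independent and identically distributed. If the rule restarted at the beginning of a block stops within that block, the original rule has stopped too. So $\bar K=\mathbb E_\infty K'$ satisfies $\mathbb P_\infty(K'\le t)\le t/\bar K$. With (7), this gives
$$\mathbb E_{0,\phi_s}K\ge\sum_{t\ge0}\max\{0,\,1-Jt/\bar K\}\ge\frac{\bar K}{2J}.$$
Finally, $T_w(c)\ge(\ell-1)(K-1)$ and $\mathbb E_\infty T_w(c')\le\ell\bar K$. Since $(\ell-1)/(2\ell)\ge1/3$, the claim follows. ∎

## Appendix E: Proof of Theorem 6

In (i), averaging over the older part of the context gives $I_w=0$ for every $w\le n-r+2$. In particular, the law of $Y_0$ is invariant for the nominal chain, and so it is positive. In both parts we may therefore define
$$\Pi(y,x)=\mathbb P(X_0=x\mid Y_0=y),\qquad G_{a,y'}(x,x')=R(x'|x,a)\,\phi(y'|x,x').$$
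Write $\Pi_y$ for row $y$ of $\Pi$. Let $\tilde R$ be the $n\times nm$ matrix with columns $G_{a,y'}\mathbf 1$.

For a word $\omega=(y_0,a_0,\dots,y_k)$ with $|\omega|=k$ transitions, put
$$\rho_\omega=\prod_{i<k}R(y_{i+1}|y_i,a_i),\qquad \lambda_\omega=\mathbb P(Y_0=y_0)\prod_{i<k}\gamma(a_i|y_i)>0,$$
$$\Delta_\omega=\Pi_{y_0}G_{a_0,y_1}\cdots G_{a_{k-1},y_k}-\rho_\omega\Pi_{y_k}.$$
The attacked and nominal probabilities of $\omega$ differ by $\lambda_\omega\Delta_\omega\mathbf 1$. The entries of $\Pi\tilde R-R$ are the numbers $\Delta_\omega\mathbf 1$ with $|\omega|=1$. Direct expansion gives
$$\Delta_{(\omega,a,y')}=\Delta_\omega G_{a,y'}+\rho_\omega\,\Delta_{(y_k,a,y')}. \tag{8}$$

*(i)* Let $U_k$ be the span of the $\Delta_\omega$ with $|\omega|\le k$. Then $U_0=\{0\}$, and (8) gives
$$U_{k+1}=U_1+\sum_{a,y'}U_kG_{a,y'}.$$
Hence the increasing sequence $U_k$ is constant once two consecutive terms agree.

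Put $w=n-r+2$. By hypothesis, every vector in $U_w$ is orthogonal to $\mathbf 1$. Thus $\Pi\tilde R=R$, so $\tilde R$ has rank at least $r$. Also $U_{w-1}G_{a,y'}\subseteq U_w$, so $U_{w-1}\tilde R=0$. It follows that $\dim U_{w-1}\le n-r=w-2$. One of the $w-1$ inclusions $U_0\subseteq\dots\subseteq U_{w-1}$ must then be an equality. Every $\Delta_\omega$ therefore lies in $U_{w-1}$ and is orthogonal to $\mathbf 1$, which proves (i).

*(ii)* Let $\eta=d_2/(\pi_{\min}\gamma_{\min}^2)$. Then $|\Delta_\omega\mathbf 1|\le\eta$ for $|\omega|\le2$. If $nm\eta>\varsigma/2$, the claimed bound exceeds one. Otherwise, for every row vector $x$,
$$\|x\Pi\tilde R\|_1\ge(\varsigma-nm\eta)\|x\|_1\ge\frac\varsigma2\|x\|_1\ge\frac\varsigma2\|x\Pi\|_1 .$$
So $\Pi$ is invertible, and $\|x\tilde R\|_1\ge(\varsigma/2)\|x\|_1$ for every $x$. For $|\omega|=1$, (8) bounds each entry of $\Delta_\omega\tilde R$ by $2\eta$ in absolute value. Hence $\|\Delta_\omega\|_1\le4nm\eta/\varsigma$.

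Put $\epsilon_k=\sum_{|\omega|=k}\lambda_\omega\|\Delta_\omega\|_1$, so that $\epsilon_0=0$. The matrices $G_{a,y'}$ are nonnegative, and their sum over $y'$ is stochastic. Also $\sum_{|\omega|=k}\lambda_\omega\rho_\omega=1$. Summing (8) gives
$$\epsilon_{k+1}\le\epsilon_k+4n^2m\eta/\varsigma .$$
The claim follows from $d_t\le\epsilon_t/2$. ∎
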